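\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\envy}{\operatorname{envy}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Fair Division Under Inaccurate Preferences:\\ The Optimal Dependence on Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items often have to be allocated on arrival, when their values are known only approximately. We study a model of Dang, Halpern, Makur, Psomas, Singh, and Verma with $n$ additive agents and $m$ items. Values lie in $[-1,1]$, each item is allocated using estimates with error at most $\varepsilon\le 1$, and its true values are revealed afterwards. Values and errors are arbitrary, but fixed in advance. Those authors achieve maximum envy $O(\sqrt n\log\frac{nm}{\delta}+\varepsilon m\sqrt n)$ with probability $1-\delta$.

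We improve both terms. We give a polynomial-time randomized online algorithm that, given $m$, $\varepsilon$, and $\delta$, achieves maximum envy
\[
O\Big(\log^4\frac{nm}{\delta}+\varepsilon\sqrt{\frac mn\log\frac n\delta}\Big)
\]
with probability $1-\delta$. The noise term is optimal up to a universal constant: we prove a matching lower bound for all randomized algorithms, even for goods, whenever $m\ge 121\,n\log(n/\delta)$ and $\delta$ is below a universal constant. If $\varepsilon$ is unknown and the true values are never revealed, we obtain the same noise term, with $O(\sqrt n\log\frac{nm}{\delta})$ as the first term.
\end{abstract}

\section{Introduction}

Fair division asks how resources should be shared among agents who value them differently. When the resources arrive over time, as donations to a food bank do, the designer lacks two kinds of information. Future items are unknown, and the values of the current item can only be estimated. It is natural to ask how much envy each of these limitations must cause.

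\citet{dang} recently studied fair division with inaccurate cardinal preferences in several models. We focus on their online model, which makes no distributional assumption. Each of $m$ items is given to one of $n$ agents on the basis of estimates with error at most $\varepsilon$. The true values of the item, which lie in $[-1,1]$, are then revealed. Their main theorem for this model (Theorem~7 there) bounds the maximum envy, with probability at least $1-\delta$, by
\begin{equation}\label{eq:old}
O\Big(\sqrt n\,\log\frac{nm}{\delta}+\varepsilon m\sqrt n\Big).
\end{equation}
The second term allows errors to accumulate linearly in $m$, so the guarantee is logarithmic in $m$ only when $\varepsilon$ is about $1/m$ or less. The factor $\sqrt n$ in the first term comes from a reduction to multicolored discrepancy, and it is present even when the estimates are exact.

In this paper, we determine the best achievable envy in this model, for $\delta$ below a constant, up to a constant factor and an additive polylogarithmic term.

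\subsection{Our Contributions}

In all our results, valuations are additive, true values lie in $[-1,1]$, errors are at most $\varepsilon\le1$, and values and errors are fixed before the algorithm starts.

\medskip\noindent\textbf{Upper bounds.}
\begin{itemize}[leftmargin=*]
\item Our main result (Theorem~\ref{thm:main}) is a polynomial-time online algorithm that knows $m$ and $\varepsilon$ and, with probability at least $1-\delta$, has maximum envy
\[
O\Big(\log^2 m\cdot\log\frac{nm}{\delta}\cdot\log\frac n\delta+\varepsilon\sqrt{\frac mn\log\frac n\delta}\Big).
\]
In particular, the envy is polylogarithmic in both $n$ and $m$ for all $\varepsilon\le\sqrt{n/m}$.

\item A simpler algorithm (Theorem~\ref{thm:nofeedback}) uses neither $\varepsilon$ nor the revealed values. It has the same noise term, and its first term is $O(\sqrt n\log\frac{nm}\delta)$. Up to a constant, this bound is never worse than \eqref{eq:old}. It also applies offline, where \citet{dang} show that deterministic algorithms cannot guarantee envy below $2\varepsilon m/n$.
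\end{itemize}

\noindent\textbf{Lower bound.}
\begin{itemize}[leftmargin=*]
\item Suppose that $m\ge121\,n\log(n/\delta)$ and that $\delta$ is below a universal constant. Then, on some instance, any given randomized algorithm has envy $\Omega(\varepsilon\sqrt{(m/n)\log(n/\delta)})$ with probability greater than $\delta$ (Theorem~\ref{thm:lower}). Thus the noise term has the right dependence on all four parameters. We do not show that the polylogarithmic term is optimal.
\end{itemize}

\noindent\textbf{Techniques.} Our main algorithm computes a fractional allocation and rounds it. The rounding balances each bundle $j$ only with respect to features derived from agent $j$'s own values. The rounding error that agent $i$ sees in bundle $j$ is then about $\sqrt{R_{ij}}$, where $R_{ij}$ measures how badly those features predict $i$'s values. A large $R_{ij}$ means that the two agents have different tastes, so both can gain from trade. The central step (Theorem~\ref{thm:fractional}) realizes these gains online, for all pairs at once: up to polylogarithmic factors and terms, agent $i$ prefers her fractional bundle to that of $j$ by $R_{ij}$. This slack absorbs the rounding error.

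Trading on wrong estimates could itself create envy linear in $m$. To prevent this, we use the revealed values to correct later estimates.

\subsection{Additional Related Work}

\citet{benade} study online envy minimization with exact values against an adaptive adversary. They obtain envy $\tilde O(\sqrt{m/n})$ using an exponential potential, and prove a lower bound of order $m^{r/2}$ for every $r<1$ and fixed $n$. Against an oblivious adversary, the published bounds come from discrepancy theory \citep{als,krr,hpvx}; see \citet{adenali} for an efficient optimal algorithm for two colors. They give $O(\sqrt{\log m})$ for vectors of unit Euclidean norm, and lose a factor $\sqrt n$ when applied to envy. Multicolored discrepancy of $n$ sets can indeed be $\Omega(\sqrt n)$, even offline \citep{mm}. For the weaker goal of proportionality with exact item values, \citet{teh} obtains a logarithmic loss from a many-agent version of the self-balancing walk. \citet{li} study a different noise model, in which values can be queried repeatedly.

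Several of our tools have clear antecedents. Our rounding is also a many-agent version of the walk of \citet{als}. Bounding the error of a balancing procedure by a ridge regression loss is an idea of \citet{harshaw}, which \citet{arbour} carried over to the online setting. Theorem~\ref{thm:nofeedback} is an application of this idea, with an analysis that keeps the factor $1/n$ in the variance. The correction of estimates is an instance of defensive forecasting \citep{vovk}, in the randomized form based on expected variational inequalities \citep{fosterhart,zhang,farina}. The fractional algorithm modifies the usual exponential potential. Its analysis uses a variant of the spherical scoring rule and Rademacher--Menshov chaining, and dyadic features are familiar from online interval discrepancy \citep{bjss}.

\section{Preliminaries}

There are $n\ge2$ agents and $m\ge2$ indivisible items. Agent $i$ has a true value $v^*_{i,t}\in[-1,1]$ for item $t$, and $v_i^*(S)=\sum_{t\in S}v^*_{i,t}$ for $S\subseteq[m]$. We write $v_t^*=(v^*_{1,t},\dots,v^*_{n,t})$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

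\paragraph{Allocations.} An allocation $\alloc=(A_1,\dots,A_n)$ is a partition of $[m]$. A fractional allocation gives agent $j$ a share $x_{j,t}$ of item $t$. Our share vectors $x_t$ will always belong to
\[
\X=\Big\{x\in\R^n:\ \sum_jx_j=1,\quad \tfrac1{2n}\le x_j\le\tfrac3{2n}\text{ for all }j\Big\}.
\]

\paragraph{Fairness Notions.} Fairness is measured with the true values.
\begin{definition}[Maximum envy]
The maximum envy of $\alloc$ is $\envy(\alloc)=\max_{i\ne j}\,\big(v_i^*(A_j)-v_i^*(A_i)\big)$.
\end{definition}

\paragraph{Inaccurate Preference Model.} An instance consists of true values and of estimates $\hat v_t$ with $\|\hat v_t-v_t^*\|_\infty\le\varepsilon$, where $\varepsilon\in[0,1]$. In round $t$, the algorithm sees $\hat v_t$, allocates item $t$ irrevocably, and then sees $v_t^*$. The instance does not depend on the algorithm's random choices. The analysis of \citet{dang} also treats the instance as fixed, and by the lower bound of \citet{benade} this is necessary even for $\varepsilon=0$. Running times count operations on real numbers, including elementary functions and sampling from explicit finite distributions.

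For the upper bounds, we append items with zero values and estimates so that $m=2^d$ with $d\ge2$. This at most doubles $m$. For $\delta\in(0,1/2]$, we set
\[
\ell=\log\frac{8n^2}{\delta},\qquad L=\log\frac{8n^2m}{\delta}.
\]

We will use the following two known inequalities.

\begin{lemma}[\citealp{freedman}]\label{lem:freedman}
Let $Z$ be a sum of martingale differences, each at most $b$ in absolute value, whose conditional variances sum to at most $V$ almost surely. Then $\Pr[|Z|>\sqrt{2V\tau}+\frac23b\tau]\le2e^{-\tau}$ for all $\tau>0$.
\end{lemma}

\begin{lemma}[\citealp{bcl}]\label{lem:bcl}
For $1<p\le2$ and real vectors $y,z$,
\[
\Big\|\frac{y+z}2\Big\|_p^2+(p-1)\Big\|\frac{y-z}2\Big\|_p^2\le\frac{\|y\|_p^2+\|z\|_p^2}2.
\]
\end{lemma}

\section{Envy Minimization with Inaccurate Inputs}

This section proves our main result.

\begin{theorem}[Upper bound]\label{thm:main}
There is a universal constant $C$ and a polynomial-time randomized online algorithm with the following guarantee. Given $n$, $m$, $\varepsilon\in[0,1]$, and $\delta\in(0,1/2]$, on every instance fixed in advance, it outputs with probability at least $1-\delta$ an allocation $\alloc$ with
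\[
\envy(\alloc)\le C\log^2m\cdot\log\frac{nm}\delta\cdot\log\frac n\delta+C\,\varepsilon\sqrt{\frac mn\log\frac n\delta}.
\]
\end{theorem}

Section~\ref{sec:round} analyzes the rounding, Section~\ref{sec:frac} constructs the fractional allocation, and Section~\ref{sec:correct} shows how to correct the estimates. Section~\ref{sec:combine} combines the three.

\subsection{Rounding with noisy input}\label{sec:round}

In round $t$, Algorithm~\ref{alg:round} receives shares $x_t\in\X$ and, for each agent $j$, a \emph{feature} $\phi_{j,t}\in\R^D$ with $\|\phi_{j,t}\|\le1$. It perturbs the shares so as to push the accumulated feature error of each bundle towards zero. We write $X_t\in\{0,1\}^n$ for the indicator vector of the recipient of item $t$.

\begin{algorithm}[ht]
\caption{\textsc{Balanced Rounding}}\label{alg:round}
\DontPrintSemicolon
Set $\gamma=1/(144Ln)$, and $W_{j,0}=0\in\R^D$ for all $j$.\;
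\For{$t=1,\dots,m$}{
Receive $x_t$ and $(\phi_{j,t})_j$. Set $z_j=\ip{W_{j,t-1}}{\phi_{j,t}}$ for all $j$.\;
If $\max_j|z_j|>36L$, then \emph{fail}: give this and all later items to agent $1$.\;
Give item $t$ to agent $j$ with probability $p_{j,t}=x_{j,t}-\gamma\big(z_j-\frac1n\sum_kz_k\big)$.\;
Set $W_{j,t}=W_{j,t-1}+(X_{j,t}-x_{j,t})\phi_{j,t}$ for all $j$.\;
}
\end{algorithm}

Before a failure, we have $|p_{j,t}-x_{j,t}|\le72L\gamma=1/(2n)$. Hence $p_t$ is a probability vector with entries at most $2/n$. The algorithm does not need to know the vectors $\theta_{ij}$ in the next lemma.

\begin{lemma}\label{lem:round}
Let the shares and features be fixed in advance. For all $i,j\in[n]$, fix $\theta_{ij}\in\R^D$, and define $r_{ij}\in\R^m$ by $r_{ij,t}=v^*_{i,t}-\ip{\theta_{ij}}{\phi_{j,t}}$. With probability at least $1-\delta/2$, the output of Algorithm~\ref{alg:round} satisfies, for all $i,j\in[n]$,
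\[
\Big|v_i^*(A_j)-\sum_tv^*_{i,t}x_{j,t}\Big|\le38\sqrt{L\ell}\,\|\theta_{ij}\|+3\sqrt{\ell/n}\,\|r_{ij}\|+2\ell.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto the vectors with sum zero. Define $\Gamma_t:\R^n\to(\R^D)^n$ by $\Gamma_th=((\Pi h)_j\phi_{j,t})_j$. This map has operator norm at most $1$. With $W_t=(W_{j,t})_j$, the algorithm uses $p_t=x_t-\gamma\Gamma_t^\top W_{t-1}$ and $W_t=W_{t-1}+\Gamma_t(X_t-x_t)$.

Let $\xi_t=X_t-p_t$ if there is no failure in rounds $1,\dots,t$, and let $\xi_t=0$ otherwise. These are martingale differences. Define
\[
\overline W_0=0,\qquad \Delta_t=\xi_t-\gamma\Gamma_t^\top\overline W_{t-1},\qquad \overline W_t=\overline W_{t-1}+\Gamma_t\Delta_t.
\]
If there is no failure in rounds $1,\dots,t$, then $\overline W_t=W_t$ and $\Delta_t=X_t-x_t$, by induction.

\begin{claim}\label{claim:tail}
Fix $0\le T\le m$, $\Theta\in(\R^D)^n$, and $\psi_1,\dots,\psi_T\in[-b,b]^n$. Put
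\[
Z=\ip{\Theta}{\overline W_T}+\sum_{t\le T}\ip{\psi_t}{\Delta_t},\qquad
\sigma^2=144L\|\Theta\|^2+\frac1n\sum_{t\le T}\|\psi_t\|^2.
\]
Then $\Pr[|Z|>3\sigma\sqrt\tau+\frac43b\tau]\le2e^{-\tau}$ for $0<\tau\le L$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:tail}]
Define deterministic vectors backwards in time by
\[
\Theta_T=\Theta,\qquad h_t=\psi_t+\Gamma_t^\top\Theta_t,\qquad\Theta_{t-1}=\Theta_t-\gamma\Gamma_th_t.
\]
They satisfy
\[
\ip{\Theta_t}{\overline W_t}+\ip{\psi_t}{\Delta_t}
=\ip{\Theta_t}{\overline W_{t-1}}+\ip{h_t}{\Delta_t}
=\ip{\Theta_{t-1}}{\overline W_{t-1}}+\ip{h_t}{\xi_t}.
\]
Summing over $t$ gives $Z=\sum_{t\le T}\ip{h_t}{\xi_t}$. Since $2\ip{\psi_t}{h_t}\le\|\psi_t\|^2+\|h_t\|^2$ and $\gamma\le1/2$,
\[
\|\Theta_{t-1}\|^2=\|\Theta_t\|^2-2\gamma\ip{h_t-\psi_t}{h_t}+\gamma^2\|\Gamma_th_t\|^2
\le\|\Theta_t\|^2-\frac\gamma2\|h_t\|^2+\gamma\|\psi_t\|^2.
\]
We sum this inequality and use $\|\Theta\|^2+\gamma\sum_t\|\psi_t\|^2=\sigma^2/(144L)$ to get
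\[
\|\Theta_t\|\le\frac{\sigma}{12\sqrt L}\ \text{ for all }t,\qquad\sum_t\|h_t\|^2\le2n\sigma^2.
\]
The conditional variance of $\ip{h_t}{\xi_t}$ is at most $\frac2n\|h_t\|^2$, so these variances sum to at most $4\sigma^2$. Also, $|\ip{h_t}{\xi_t}|\le2\|h_t\|_\infty\le2b+\sigma/(6\sqrt L)$. The claim follows from Lemma~\ref{lem:freedman}, because $\tau\le L$ and $\sqrt8+\frac19<3$.
\end{proof}

First, apply the claim with $T=t-1$, $b=0$, and $\tau=L$, taking $\Theta$ equal to $\phi_{j,t}$ in block $j$ and zero elsewhere. This gives $\Pr[|\ip{\overline W_{j,t-1}}{\phi_{j,t}}|>36L]\le2e^{-L}$. A first failure in round $t$ implies one of these events. So the algorithm fails with probability at most $2nme^{-L}\le\delta/8$.

Next, apply the claim with $T=m$ and $\tau=\ell$, taking $\Theta$ equal to $\theta_{ij}$ in block $j$ and zero elsewhere, and $\psi_t=r_{ij,t}e_j$. If there is no failure, then $Z=\sum_tv^*_{i,t}(X_{j,t}-x_{j,t})$. We have $\sigma\le12\sqrt L\|\theta_{ij}\|+\|r_{ij}\|/\sqrt n$, and we may take $b=1+\|\theta_{ij}\|$. As $\ell\le\sqrt{L\ell}$, this gives the stated bound for $(i,j)$. The union bound over all pairs costs $2n^2e^{-\ell}=\delta/4$.
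\end{proof}

With equal shares, Lemma~\ref{lem:round} already gives the optimal noise term.

\begin{theorem}[No revealed values]\label{thm:nofeedback}
There is a polynomial-time randomized online algorithm that sees only $n$, $m$, $\delta\in(0,1/2]$, and the estimates, and has the following guarantee. On every instance fixed in advance with errors at most $\varepsilon$, with probability at least $1-\delta$,
\[
\envy(\alloc)=O\Big(\sqrt{n\log\frac{nm}\delta\log\frac n\delta}+\varepsilon\sqrt{\frac mn\log\frac n\delta}\Big).
\]
\end{theorem}

\begin{proof}
Clip the estimates to $[-1,1]$, which does not increase the errors. Run Algorithm~\ref{alg:round} with $x_{j,t}=1/n$ and $\phi_{j,t}=\hat v_t/\sqrt n$. For $\theta_{ij}=\sqrt n\,e_i$, we have $\|r_{ij}\|\le\varepsilon\sqrt m$. Applying Lemma~\ref{lem:round} to $(i,j)$ and $(i,i)$ gives $\envy(\alloc)\le76\sqrt{nL\ell}+6\varepsilon\sqrt{m\ell/n}+4\ell$.
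\end{proof}

\subsection{Fractional allocations with slack}\label{sec:frac}

To remove the factor $\sqrt n$, we choose the shares and the features more carefully. In this subsection, the input is an arbitrary sequence $u_1,\dots,u_m\in[-1,1]^n$, and $u_t$ is seen before $x_t$ is chosen. Given features $\phi_{j,t}$, define the ridge regression loss
\begin{equation}\label{eq:ridge}
R_{ij}=\min_\theta\Big\{\|\theta\|^2+\frac1n\sum_t\big(u_{i,t}-\ip\theta{\phi_{j,t}}\big)^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:fractional}
There is a universal constant $C_0$ and a deterministic polynomial-time online algorithm that, on receiving $u_t\in[-1,1]^n$, outputs $x_t\in\X$ and features $\phi_{j,t}$ of norm at most $1$, such that for all $i\ne j$,
\[
R_{ii}\le C_0d\qquad\text{and}\qquad\sum_tu_{i,t}(x_{j,t}-x_{i,t})\le C_0d^3\log n-\frac{R_{ij}}{C_0d^2}.
\]
\end{theorem}

We may assume that $|u_{i,t}|\ge1/m$ for all $i,t$. Indeed, the algorithm can replace every entry of smaller absolute value by $1/m$. Undoing this replacement changes the fractional envy by at most $1$, and turns a loss $R$ into at most $2R+1$. This affects only $C_0$.

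\paragraph{Features.} An interval $(s,t]=\{s+1,\dots,t\}\subseteq[m]$ is \emph{dyadic} if its length is a power of two that divides $s$. Let $\PP$ be the set of dyadic intervals of length at least $2$. Each item lies in $d+1$ dyadic intervals, and $d$ of them are in $\PP$. The feature space has an orthonormal basis $e_{I,k}$, indexed by dyadic intervals $I$ and $k\in\{0,\dots,d\}$. Let $k(j,t)$ be the integer $k$ with $2^{-k-1}<|u_{j,t}|\le2^{-k}$, and set
\begin{equation}\label{eq:features}
\phi_{j,t}=\frac{2^{k(j,t)}u_{j,t}}{\sqrt{d+1}}\sum_{\text{dyadic }I\ni t}e_{I,k(j,t)}.
\end{equation}
This vector has norm at most $1$ and is known in round $t$.

\paragraph{Gains from trade.} For $a\in[-1,1]^m$, let $a_I$ be the restriction of $a$ to $I$. Using the $d$-norm, put
\[
a[I]=\|a_I\|_d\ \text{ for }I\in\PP,\qquad a[\{t\}]=a_t.
\]
Note that $|a[I]|\le m^{1/d}=2$. For $P\in\PP$ with halves $I$ and $J$, let $N_P(a)=\sqrt{a[I]^2+a[J]^2}$. We define $y^P(a)\in[-1,1]^m$ as follows. Its $t$-th entry is $0$ if $t\notin P$ or $a_t=0$. Otherwise, with $I$ the half of $P$ that contains $t$,
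\[
y_t^P(a)=\operatorname{sgn}(a_t)\,\frac{\|a_I\|_d}{N_P(a)}\Big(\frac{|a_t|}{\|a_I\|_d}\Big)^{d-1}.
\]
This is the trade that an agent with values $a$ would pick from the unit ball of the norm dual to $N_P$. She prefers her pick to that of an agent with values $b$ by the margin
\[
\Lambda_P(a,b)=\ip a{y^P(a)-y^P(b)}.
\]
The next lemma says that a small margin forces the two trades to be close, and the two agents to weigh the halves of $P$ similarly. Its proof is in Appendix~\ref{app:margin}.

\begin{lemma}\label{lem:margin}
Let $a,b\in[-1,1]^m$, let $P\in\PP$ have halves $I$ and $J$, and let $\Lambda=\Lambda_P(a,b)$.
\begin{enumerate}
\item We have $0\le\Lambda\le6$ and $\sum_t|a_t|\,|y_t^P(a)-y^P_t(b)|\le\sqrt{12d\Lambda}$.
\item If $b[P]\ne0$ and $\rho=a[P]/b[P]$, then $(a[I]-\rho\, b[I])^2+(a[J]-\rho\, b[J])^2\le33\Lambda$.
\end{enumerate}
\end{lemma}

These trades may involve whole items, whereas we can move only about a $1/n$ share of each. We therefore average over sparse subsets of the items. Fix a prime $q$ with $\max(m,n)\le q\le2\max(m,n)$. For independent uniform $\alpha,\beta\in\{0,\dots,q-1\}$, let
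\[
S=\{t\in[m]:(\alpha t+\beta\bmod q)<\lfloor q/n\rfloor\}.
\]
The events $\{t\in S\}$ are pairwise independent, and each has probability $\pi=\lfloor q/n\rfloor/q\in[\frac1{2n},\frac1n]$. Let $U_i^S\in\R^m$ have $t$-th entry $u_{i,t}$ for $t\in S$, and $0$ otherwise. Define
\[
\Lambda_{P,ij}=\E_S\,\Lambda_P(U_i^S,U_j^S),\qquad\Sigma_{ij}=\sum_{P\in\PP}\Lambda_{P,ij}.
\]
The expectation is an average of $q^2$ terms. It can be computed once the last item of $P$ has arrived. We first show that the total margin $\Sigma_{ij}$ controls the ridge loss.

\begin{lemma}\label{lem:ridge}
For all $i,j\in[n]$, we have $R_{ij}\le352(d+1)(1+\Sigma_{ij})$.
\end{lemma}

\begin{proof}
We fit agent $i$'s values exactly on each set $S$, and then pass to all items by duality.

\emph{Fitting on $S$.} Fix $S$, and write $a=U_i^S$ and $b=U_j^S$. Every dyadic $I$ that meets $S$ has $b[I]\ne0$. For such $I$, let $\rho_I=a[I]/b[I]$, and let $\rho_I^+$ be the same ratio for the parent of $I$, with $\rho_{[m]}^+=0$. Let $K_I=\{k(j,t):t\in S\cap I\}$. Define
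\[
\theta^S=\sqrt{d+1}\sum_{I:\,I\cap S\ne\emptyset}(\rho_I-\rho_I^+)\sum_{k\in K_I}2^{-k}e_{I,k}.
\]
For $t\in S$, the ratios telescope:
\begin{equation}\label{eq:fit}
\ip{\theta^S}{\phi_{j,t}}=b_t\sum_{I\ni t}(\rho_I-\rho_I^+)=b_t\,\rho_{\{t\}}=u_{i,t}.
\end{equation}
Every $k\in K_I$ satisfies $2^{-k}<2|b[I]|$, so $\sum_{k\in K_I}4^{-k}\le\frac{16}3b[I]^2$. Therefore
\begin{equation}\label{eq:thetaS}
\|\theta^S\|^2\le\frac{16}3(d+1)\sum_{I:\,I\cap S\ne\emptyset}\big(a[I]-\rho_I^+b[I]\big)^2
\le\frac{16}3(d+1)\Big(4+33\sum_{P\in\PP}\Lambda_P(a,b)\Big).
\end{equation}
In the last step, the interval $[m]$ contributes at most $4$. The other intervals are grouped by their parent and bounded by Lemma~\ref{lem:margin}(2).

\emph{Passing to all items.} Let $\theta$ minimize $\|\theta\|^2+\pi\sum_tr_t^2$, where $r_t=u_{i,t}-\ip\theta{\phi_{j,t}}$, and let $R$ be the minimum. Since $1/n\le2\pi$, we have $R_{ij}\le2R$. The optimality condition is $\theta=\pi\sum_tr_t\phi_{j,t}$, and it implies $R=\pi\sum_tr_tu_{i,t}$. Put $\zeta^S=\sum_{t\in S}r_t\phi_{j,t}$. By \eqref{eq:fit},
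\[
\E_S\ip{\theta^S}{\zeta^S}=\pi\sum_tr_tu_{i,t}=R.
\]
By pairwise independence,
\[
\E_S\|\zeta^S\|^2=\|\theta\|^2+\pi(1-\pi)\sum_tr_t^2\|\phi_{j,t}\|^2\le R.
\]
The Cauchy--Schwarz inequality now gives $R^2\le R\cdot\E_S\|\theta^S\|^2$. Hence $R_{ij}\le2\,\E_S\|\theta^S\|^2$, and \eqref{eq:thetaS} finishes the proof.
\end{proof}

\paragraph{The algorithm.} It remains to collect a fraction of $\Sigma_{ij}$ online, although the trades $y^P$ depend on future items. For $i\ne j$, we charge the pair in round $t$ the affine cost
\[
g_{ij,t}(x)=u_{i,t}(x_j-x_i)+\frac1{8d}\sum_{P\in\PP:\ \max P=t}\Lambda_{P,ij}.
\]
Algorithm~\ref{alg:frac} greedily minimizes a sum of exponential weights. A new weight is obtained not from the previous weight alone, but from the geometric mean of the weights at the times $\mathcal T_t=\{s:(s,t]\text{ is dyadic}\}$. This produces a gain whenever the weights move, on any time scale, and the gain will pay for not knowing the future.

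\begin{algorithm}[ht]
\caption{\textsc{Fractional Allocation with Slack}}\label{alg:frac}
\DontPrintSemicolon
Set $\lambda=1/(12d^2)$, and $w_{ij,0}=1$ for all $i\ne j$.\;
\For{$t=1,\dots,m$}{
Receive $u_t$. For $i\ne j$, define $w_{ij,t}(x)=\exp\Big(\frac1{|\mathcal T_t|}\big(\lambda g_{ij,t}(x)+\sum_{s\in\mathcal T_t}\log w_{ij,s}\big)\Big)$.\;
Find $x_t\in\X$ minimizing $\sum_{i\ne j}w_{ij,t}(x)$, accurately enough for \eqref{eq:foc} to hold.\;
Set $w_{ij,t}=w_{ij,t}(x_t)$. Output $x_t$ and the features \eqref{eq:features}.\;
}
\end{algorithm}

The only property of $x_t$ that we use is
\begin{equation}\label{eq:foc}
\sum_{i\ne j}w_{ij,t}\,g_{ij,t}(x_t)\le\sum_{i\ne j}w_{ij,t}\,g_{ij,t}(x)+\frac1m\qquad\text{for all }x\in\X.
\end{equation}
Without the term $1/m$, this is the first-order optimality condition of the convex program. We have $|g_{ij,t}|\le2$ on $\X$, so $|\log w_{ij,t}(x)|\le t$ by induction. The objective and its first two derivatives are thus bounded by $e^m\operatorname{poly}(n)$. Additive accuracy $2^{-\operatorname{poly}(n,m)}$ therefore suffices for \eqref{eq:foc}, and the ellipsoid method achieves it deterministically in polynomial time.

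\begin{lemma}\label{lem:slack}
For all $i\ne j$, the output of Algorithm~\ref{alg:frac} satisfies
\[
\sum_tu_{i,t}(x_{j,t}-x_{i,t})+\frac{\Sigma_{ij}}{8d}\le24d^2(d+1)\log n.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\sum_tg_{ij,t}(x_t)$. In the first two steps, we fix a pair $i\ne j$ and write $w_t=w_{ij,t}$ and $g_t=g_{ij,t}$. Let
\[
H_{ij}=\sum_{(s,t]\text{ dyadic}}(\sqrt{w_t}-\sqrt{w_s})^2.
\]

\emph{Step 1: the cost of the algorithm.} By definition, $\lambda g_t(x_t)=\sum_{s\in\mathcal T_t}\log(w_t/w_s)$. The dyadic intervals of each of the $d+1$ lengths partition $[m]$, so
\begin{equation}\label{eq:telescope}
\lambda\sum_tg_t(x_t)=(d+1)\log w_m.
\end{equation}
For $w,w'>0$, the inequality $\log z\le z-1$ at $z=\sqrt{w'/w}$ gives
\[
w\log(w/w')\ge2w-2\sqrt{ww'}=(w-w')+(\sqrt w-\sqrt{w'})^2.
\]
Summing over all dyadic intervals, we obtain
\begin{equation}\label{eq:gain}
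\lambda\sum_tw_tg_t(x_t)\ge(d+1)(w_m-1)+H_{ij}.
\end{equation}

\emph{Step 2: an offline benchmark.} For every agent $k$, define
\[
Y_{k,t}=\sum_{P\in\PP}\E_S\,y^P_t(U_k^S),\qquad x^\circ_{k,t}=\frac1n+\frac1{4d}\Big(Y_{k,t}-\frac1n\sum_{k'}Y_{k',t}\Big).
\]
The entry $y_t^P(U_k^S)$ lies in $[-1,1]$ and vanishes unless $t\in P\cap S$. Hence $|Y_{k,t}|\le d\pi\le d/n$, and $x_t^\circ\in\X$. The benchmark $x^\circ$ is the same for all pairs. We will show that
\begin{equation}\label{eq:benchmark}
\lambda\sum_tw_tg_t(x_t^\circ)\le H_{ij}.
\end{equation}
For given $P$ and $S$, write $f_t=u_{i,t}\big(y_t^P(U_j^S)-y_t^P(U_i^S)\big)$ and $\Lambda=\Lambda_P(U_i^S,U_j^S)$. Then
\begin{equation}\label{eq:expand}
\sum_tw_tg_t(x_t^\circ)=\frac1{4d}\sum_{P\in\PP}\E_S\Big[\sum_{t\in P}w_tf_t+\frac12w_{\max P}\,\Lambda\Big].
\end{equation}
Since $f_t=0$ outside $S$, we have $\sum_tf_t=-\Lambda$, and Lemma~\ref{lem:margin}(1) gives $\sum_t|f_t|\le\sqrt{12d\Lambda}$. Let $w^+$ and $w^-$ be the largest and smallest $w_t$ over $t\in P$, and let $\osc_P=\sqrt{w^+}-\sqrt{w^-}$. Writing $w_t=w^+-(w^+-w_t)$, we bound the bracket in \eqref{eq:expand} by
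\[
-\frac12w^+\Lambda+(w^+-w^-)\sqrt{12d\Lambda}\le6d\,\frac{(w^+-w^-)^2}{w^+}\le24d\,\osc_P^2.
\]
The first inequality comes from maximizing over $\sqrt\Lambda$. Thus \eqref{eq:expand} is at most $6\sum_P\osc_P^2$.

For $s<t$ in $P$, the interval $(s,t]$ is a disjoint union of at most $2d$ dyadic intervals contained in $P$. By Cauchy--Schwarz,
\[
\osc_P^2\le2d\sum_{\text{dyadic }(s,t]\subseteq P}(\sqrt{w_t}-\sqrt{w_s})^2.
\]
Each dyadic interval is contained in at most $d$ members of $\PP$. Hence $6\sum_P\osc_P^2\le12d^2H_{ij}=H_{ij}/\lambda$, which proves \eqref{eq:benchmark}.

\emph{Step 3: comparison.} Apply \eqref{eq:foc} with $x=x_t^\circ$, multiply by $\lambda$, and sum over $t$. By \eqref{eq:gain} and \eqref{eq:benchmark},
\[
(d+1)\sum_{i\ne j}(w_{ij,m}-1)+\sum_{i\ne j}H_{ij}\le\sum_{i\ne j}H_{ij}+\lambda.
\]
The weights are positive, so $w_{ij,m}\le n(n-1)+1\le n^2$ for every pair. The lemma follows from \eqref{eq:telescope}.
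\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
Since $\Sigma_{ii}=0$, Lemma~\ref{lem:ridge} gives $R_{ii}\le352(d+1)$. For $i\ne j$, it gives $\Sigma_{ij}\ge R_{ij}/(352(d+1))-1$. Substituting this into Lemma~\ref{lem:slack} proves the second inequality.
\end{proof}

\subsection{Correcting the estimates}\label{sec:correct}

We do not pass $\hat v_t$ to Algorithm~\ref{alg:frac}, because the errors may be correlated with the resulting shares. Instead, we pass a point $u_t$ of the box
\[
\mathcal B_t=\{u\in[-1,1]^n:\|u-\hat v_t\|_\infty\le\varepsilon\}.
\]
This box contains $v_t^*$, and its sides have length at most $2\varepsilon$. After $t$ rounds, the true fractional envy of $i$ for $j$ exceeds the envy computed from $u$ by
\[
Z_{ij,t}=\sum_{s\le t}(v^*_{i,s}-u_{i,s})(x_{j,s}-x_{i,s}).
\]
The numbers $Z_{ij,t-1}$ are known in round $t$. This is our only use of the revealed values.

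\begin{lemma}\label{lem:correct}
There is a polynomial-time randomized online rule for choosing the inputs $u_t\in\mathcal B_t$ of Algorithm~\ref{alg:frac} such that, with probability at least $1-\delta/8$, we have $Z_{ij,m}\le6\varepsilon\sqrt{m\ell}/n$ for all $i\ne j$. The rule does not look at the recipients of the items.
\end{lemma}

\begin{proof}
Each increment of $Z_{ij}$ is at most $b=2\varepsilon/n$ in absolute value. If $\varepsilon=0$ or $\ell>m$, any choice of $u_t$ therefore works. Otherwise, let $\mu=\sqrt{\ell/m}/b$, so that $\mu b\le1$.

In round $t$, put $\omega_{ij}=\exp(\mu Z_{ij,t-1})$. Let $F(u)\in\X$ be the shares that Algorithm~\ref{alg:frac} would output in this round on input $u$. Define
\[
G_i(u)=n\,\frac{\sum_{j\ne i}\omega_{ij}\,(F_j(u)-F_i(u))}{\sum_{j\ne i}\omega_{ij}}\in[-1,1].
\]
Let $u^{(1)}$ be the center of $\mathcal B_t$. Let $u^{(k+1)}$ be the coordinatewise projection of $u^{(k)}+\eta G(u^{(k)})$ onto $\mathcal B_t$, where $\eta=2\varepsilon/\sqrt m$. We set $u_t=u^{(k)}$ for a uniformly random $k\in[m]$.

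The usual analysis of gradient descent applies. Since $v_t^*\in\mathcal B_t$,
\[
(u_i^{(k+1)}-v^*_{i,t})^2\le(u_i^{(k)}-v^*_{i,t})^2-2\eta\,(v^*_{i,t}-u_i^{(k)})G_i(u^{(k)})+\eta^2.
\]
Write $\E_t$ for expectation conditioned on the earlier rounds. Summing over $k\in[m]$ gives
\[
\E_t\big[(v^*_{i,t}-u_{i,t})G_i(u_t)\big]\le\frac{(2\varepsilon)^2}{2\eta m}+\frac\eta2=\frac{2\varepsilon}{\sqrt m}.
\]
Let $\Phi_t=\sum_{i\ne j}\exp(\mu Z_{ij,t})$. Multiplying the last inequality by $\frac1n\sum_{j\ne i}\omega_{ij}$ and summing over $i$, we get
\[
\E_t\sum_{i\ne j}\omega_{ij}(Z_{ij,t}-Z_{ij,t-1})\le\frac b{\sqrt m}\,\Phi_{t-1}.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, and $\ell\ge1$,
\[
\E_t\Phi_t\le\Big(1+\frac{\mu b}{\sqrt m}+\mu^2b^2\Big)\Phi_{t-1}\le e^{2\ell/m}\Phi_{t-1}.
\]
Thus $\E\Phi_m\le n^2e^{2\ell}$. By Markov's inequality, $\Phi_m\le e^{3\ell}$ except with probability $n^2e^{-\ell}=\delta/8$. In that case, every $Z_{ij,m}$ is at most $3\ell/\mu=6\varepsilon\sqrt{m\ell}/n$.
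\end{proof}

\subsection{Combining the three steps}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In round $t$, choose $u_t$ by Lemma~\ref{lem:correct} and pass it to Algorithm~\ref{alg:frac}. Pass the resulting shares and features to Algorithm~\ref{alg:round}, which uses independent randomness.

Condition on all random choices made by the rule of Lemma~\ref{lem:correct}, and suppose that its conclusion holds. That rule and Algorithm~\ref{alg:frac} never look at the recipients of the items. Hence all $u_t$, $x_t$, and $\phi_{j,t}$ are now fixed, and Lemma~\ref{lem:round} applies. Let $\theta_{ij}$ attain the minimum in \eqref{eq:ridge}. Since $|v^*_{i,t}-u_{i,t}|\le2\varepsilon$,
\[
\|\theta_{ij}\|\le\sqrt{R_{ij}},\qquad\|r_{ij}\|\le\sqrt{nR_{ij}}+2\varepsilon\sqrt m.
\]
So, with probability at least $1-\delta/2$, for all $i,j\in[n]$,
\[
\Big|v_i^*(A_j)-\sum_tv^*_{i,t}x_{j,t}\Big|\le41\sqrt{L\ell R_{ij}}+6\varepsilon\sqrt{m\ell/n}+2\ell.
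\]
Use this for $(i,j)$ and $(i,i)$, where $i\ne j$. Together with Theorem~\ref{thm:fractional} and Lemma~\ref{lem:correct}, it gives
\begin{align*}
v_i^*(A_j)-v_i^*(A_i)
&\le\sum_tu_{i,t}(x_{j,t}-x_{i,t})+Z_{ij,m}+41\sqrt{L\ell}\big(\sqrt{R_{ij}}+\sqrt{R_{ii}}\big)+12\varepsilon\sqrt{\frac{m\ell}n}+4\ell\\
&\le\Big(41\sqrt{L\ell R_{ij}}-\frac{R_{ij}}{C_0d^2}\Big)+C_0d^3\log n+41\sqrt{C_0dL\ell}+4\ell+17\varepsilon\sqrt{\frac{m\ell}n}.
\end{align*}
The term in large parentheses is at most $41^2C_0d^2L\ell/4$, whatever the value of $R_{ij}$. Since $d\le2L$ and $\log n\le\ell$, we conclude that
\[
\envy(\alloc)\le O(d^2L\ell)+17\varepsilon\sqrt{m\ell/n}.
\]
The total probability of error is at most $\delta/8+\delta/2<\delta$.
\end{proof}

\section{A Lower Bound for Randomized Algorithms}

We now show that the noise term in Theorems~\ref{thm:main} and~\ref{thm:nofeedback} cannot be improved. The revealed values let an algorithm react to past errors, so the argument must handle all bundle sizes that it might choose.

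\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c>0$ and $\delta_0\in(0,1/10]$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1]$, $\delta\in(0,\delta_0]$, and $m\ge121\,n\log(n/\delta)$. For every randomized online algorithm, there is a fixed instance, with all estimates equal to $1/2$ and true values in $[1/4,3/4]$, on which
\[
\Pr\Big[\envy(\alloc)>c\,\varepsilon\sqrt{\frac mn\log\frac n\delta}\Big]>\delta.
\]
\end{theorem}

\begin{proof}
We use the standard binomial estimate for a simple random walk $V$: there is a universal $C_1\ge1$ such that $\Pr[V(N)\ge h]\ge\exp(-C_1(1+h^2/N))$ for all integers $N\ge1$ and all $0\le h\le N$. Put
\[
M=\frac mn,\qquad z=\sqrt{\frac{\log(n/\delta)}{6C_1}},\qquad K=\frac{\varepsilon z\sqrt M}8\le\frac M8.
\]
Let $v^*_{i,t}=\frac12+\frac\varepsilon4\sigma_{i,t}$ for independent uniform signs $\sigma_{i,t}$. By averaging, it suffices to prove that $\Pr[\envy(\alloc)>K]>\delta$ for this random instance.

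\emph{Bundle sizes.} Suppose that $\envy(\alloc)\le K$. Then $\frac14|A_j|\le\frac34|A_i|+\frac M8$ for all $i,j$. Some bundle has at least $M$ items, and some bundle has at most $M$ items. Hence
\begin{equation}\label{eq:sizes}
M/6\le|A_i|\le7M/2\qquad\text{for all }i.
\end{equation}

\emph{Independent walks.} Form $\lfloor n/2\rfloor$ disjoint pairs of agents, and sample an independent simple random walk $V_k$ for each pair $k$. An item is allocated before its signs are seen, so we may generate the signs after its recipient is chosen. If item $t$ goes to a member $j$ of pair $k=\{i,j\}$, we use the next two unused steps of $V_k$ as $\sigma_{i,t}$ and $-\sigma_{j,t}$. All other signs are drawn afresh. This does not change the joint distribution of the instance and the allocation. For the pair $k=\{i,j\}$, we then have
\begin{equation}\label{eq:cycle}
\big(v_i^*(A_j)-v_i^*(A_i)\big)+\big(v_j^*(A_i)-v_j^*(A_j)\big)=\frac\varepsilon4\,V_k\big(2|A_i|+2|A_j|\big).
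\end{equation}
Let $N=\lceil2M/3\rceil$. Let $\mathcal E_k$ be the event that $V_k(s)>z\sqrt M$ for every integer $s\in[N,14M]$. If $\mathcal E_k$ holds and $\envy(\alloc)\le K$, then by \eqref{eq:sizes} the right-hand side of \eqref{eq:cycle} exceeds $2K$, a contradiction. So each $\mathcal E_k$ forces $\envy(\alloc)>K$.

\emph{The probability of $\mathcal E_k$.} Let $h=(z+6)\sqrt M$. Then $h\le7\sqrt{M\log(n/\delta)}\le\frac7{11}M\le N$, and $h^2/N\le3z^2+108$. Thus
\[
\Pr[V_k(N)\ge h]\ge e^{-109C_1}e^{-3C_1z^2}=e^{-109C_1}\sqrt{\delta/n}.
\]
By Kolmogorov's maximal inequality, with probability at least $1-14/36>1/2$ we have $|V_k(s)-V_k(N)|<6\sqrt M$ for all integers $s\in[N,14M]$. This event is independent of $V_k(N)$. Hence $\Pr[\mathcal E_k]\ge c_1\sqrt{\delta/n}$, where $c_1=e^{-109C_1}/2$.

The events $\mathcal E_k$ are independent, and there are at least $n/3$ of them. So
\[
\Pr[\envy(\alloc)>K]\ge1-\exp\big(-c_1\sqrt{n\delta}/3\big)\ge1-\exp\big(-c_1\sqrt\delta/3\big).
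\]
The last expression exceeds $\delta$ for all $\delta\le\delta_0$, if $\delta_0$ is a small enough universal constant.
\end{proof}

Suppose that $\delta\le\delta_0$ and $\varepsilon\sqrt{(m/n)\log(n/\delta)}\ge\log^4(nm/\delta)$. The condition on $m$ in Theorem~\ref{thm:lower} then holds automatically. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the least envy that can be guaranteed with probability $1-\delta$ is
\[
\Theta\Big(\varepsilon\sqrt{\frac mn\log\frac n\delta}\Big).
\]
Two questions remain open. One is the correct order of the polylogarithmic term. The other is whether Theorem~\ref{thm:main} still holds when the true values are never revealed.

\appendix
\section{Missing proof from Section~\ref{sec:frac}}\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Write $N=N_P(a)\le2\sqrt2$. If $N=0$, then $a$ vanishes on $P$ and both parts are trivial. Assume that $N>0$.

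\paragraph{(1)} Let $p=d/(d-1)\in(1,2]$. For $z$ supported on $P$, let $N^*(z)=(\|z_I\|_p^2+\|z_J\|_p^2)^{1/2}$. By the H\"older and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:holder}
\sum_t|a_t||z_t|\le N\cdot N^*(z).
\end{equation}
Let $y=y^P(a)$ and $y'=y^P(b)$. The definition gives $\|y_I\|_p=\|a_I\|_d/N$ and $\ip{a_I}{y_I}=\|a_I\|_d^2/N$, and likewise for $J$. Hence $N^*(y)=1$ and $\ip ay=N$. In the same way, $N^*(y')\le1$. By \eqref{eq:holder}, $\Lambda=N-\ip a{y'}$ lies in $[0,2N]\subseteq[0,6]$.

Let $\kappa=N^*(y-y')$. Apply Lemma~\ref{lem:bcl} on $I$ and on $J$, and add the two inequalities. Since $p-1\ge1/d$,
\[
N^*\Big(\frac{y+y'}2\Big)\le\sqrt{1-\frac{\kappa^2}{4d}}\le1-\frac{\kappa^2}{8d}.
\]
By \eqref{eq:holder},
\[
N-\frac\Lambda2=\Big\langle a,\frac{y+y'}2\Big\rangle\le N\Big(1-\frac{\kappa^2}{8d}\Big),
\]
so $N\kappa^2\le4d\Lambda$. Using \eqref{eq:holder} once more,
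\[
\sum_t|a_t||y_t-y'_t|\le N\kappa\le\sqrt{4dN\Lambda}\le\sqrt{12d\Lambda}.
\]

\paragraph{(2)} Let $A=(a[I],a[J])$ and $B=(b[I],b[J])$. Then $\|A\|=N$, $\|A\|_d=a[P]$, and $\|B\|_d=b[P]$. We have
\[
\ip a{y'}\le\frac{\ip AB}{\|B\|}.
\]
If $I$ and $J$ are singletons, this is an equality. Otherwise, it follows from H\"older's inequality on each half. Put $B'=NB/\|B\|$. Then
\[
\|A-B'\|^2=2N\Big(N-\frac{\ip AB}{\|B\|}\Big)\le2N\Lambda.
\]
Since $\rho B=B'\,\|A\|_d/\|B'\|_d$, we can write
\[
A-\rho B=(A-B')+\frac{\|B'\|_d-\|A\|_d}{\|B'\|_d}\,B'.
\]
For $d\ge2$, every $z\in\R^2$ satisfies $\|z\|_d\le\|z\|\le\sqrt2\,\|z\|_d$. The second summand therefore has norm at most $\sqrt2\,\|A-B'\|$. We conclude that
\[
\|A-\rho B\|^2\le(1+\sqrt2)^2\cdot2N\Lambda\le(1+\sqrt2)^2\cdot4\sqrt2\,\Lambda\le33\Lambda.\qedhere
\]
\end{proof}

\end{document}
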